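# Greedy Nim with Finitely Many Forbidden Amounts Can Be EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Greedy Nim with a finite set $F$ of amounts that may not be removed. We construct a fixed $F$ for which deciding the winner is EXPTIME-complete when heap sizes are written in binary, and PSPACE-complete when they are written in unary. This holds in both normal and misère play, with the number of heaps part of the input. If $\mu$ is the least allowed amount, our set contains no $\mu+1$ consecutive integers. In contrast, the game is solvable in polynomial time whenever $F$ contains no $\mu$ consecutive integers, and whenever both $F$ and the number of heaps are fixed.

## 1 Introduction

In an *impartial game*, two players with full information move alternately, and the available moves do not depend on whose turn it is. The basic example is Nim [2], where a move takes any positive number of stones from one heap. Being left without a move is a loss in *normal play* and a win in *misère play*.

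Nim can be restricted by limiting the amounts that may be taken. In $k$-Bounded Nim [10], the allowed amounts are $1,\dots,k$. In an *all-but subtraction game*, every amount is allowed except those in a finite set $F$. The Grundy values of such a game are eventually arithmetic periodic [11] (see also the appendix of [6]), so for fixed $F$ its normal play is solvable in polynomial time.

Nim can also be restricted by limiting the choice of heap. In Greedy Nim, due to Albert and Nowakowski [1], only a largest heap may be played. Xu and Zhu [13] combined this rule with the bound $k$ and solved the resulting game in normal play. Omiya, Yoshinaka and Shinohara [8] solved both greedy games in misère play. In all four solutions, the winner is determined by at most three heap sizes and one parity.

It is natural to ask how far these solutions extend to other sets of allowed amounts. In this paper, we show that forbidding finitely many amounts in Greedy Nim can already make the game EXPTIME-complete, under either convention (Theorem 1). By the time hierarchy theorem, this game has no polynomial-time solution, and no complexity assumption is needed. The set $F$ is built from one fixed Turing machine, and we make no attempt to keep it small. We also show that its longest run of forbidden amounts is as short as possible relative to the least allowed amount (Theorem 3), and that unboundedly many heaps are necessary (Theorem 4).

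The closest earlier lower bounds that we know of concern other types of rules. Larsson and Wästlund [7] simulated cellular automata by vector subtraction games, and Gurvich and Vyalyi [5] used their construction to obtain a fixed game that requires exponential time. A move in those games changes several distinguishable heaps at once. Parfenov and Vyalyi [9] proved EXPTIME-completeness for one-dimensional recurrences, but their offsets are part of the input and their recurrence is not that of a game. In our game the rules are fixed, the heaps are indistinguishable, and a move only takes stones from a largest heap.

Our proof borrows three general ideas. Storing finite control in residue classes appears in [7]. Enforcing a simulation by letting the opponent punish deviations is a standard method for games [12]. Bovee, Burke and Tennenhouse [3] viewed Greedy Nim as a game on a priority queue, and we use the heaps as the queue of an alternating machine.

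## 2 Preliminaries

### 2.1 Position

A *position* is a finite multiset of non-negative integers, written $S=(x_1,\dots,x_n)$ with $x_1\ge\dots\ge x_n$. We identify a heap with its size. The position obtained from $S$ by adding one more heap $y$ is denoted by $S+y$.

### 2.2 N-Position and P-Position

A *follower* of $S$ is a position reachable from $S$ in one move. We call $S$ an *N-position* if the player about to move can force a win, and a *P-position* otherwise. This is the *outcome* of $S$. A position without followers is a P-position in normal play and an N-position in misère play. Any other position is an N-position exactly when some follower is a P-position.

Completeness refers to polynomial-time many-one reductions. We use the theorem of Chandra, Kozen and Stockmeyer [4] that alternating polynomial space equals EXPTIME and alternating polynomial time equals PSPACE.

## 3 Greedy Nim with Forbidden Amounts

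### 3.1 The Rule of $F$-Greedy Nim

Let $F$ be a finite set of positive integers. A move of *$F$-Greedy Nim* removes $d$ stones from a largest heap, where $1\le d\le x_1$ and $d\notin F$. Let $\mu$ be the least positive integer outside $F$.

The two conventions reduce to each other.

**Lemma 1.** *The outcome of $S$ under either convention equals the outcome of $S+\mu$ under the other.*

*Proof.* If $x_1<\mu$, then $S$ has no follower, while the game from $S+\mu$ lasts exactly one move. If $x_1\ge\mu$, the followers of $S+\mu$ are the positions $S'+\mu$, where $S'$ is a follower of $S$. The claim follows by induction. ∎

The proof works for any non-empty set of allowed amounts. In particular, the misère outcomes in [8] can also be obtained from [1] and [13] by adding a heap of one stone.

The *level* of a heap $x$ is $\ell(x)=\lfloor x/\mu\rfloor$, and its *color* is $x\bmod\mu$. Every move lowers the level of a heap by some $i\ge1$, which we call the *drop* of the move. A move with drop $i$ from color $s$ to color $s'$ removes the amount
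$$[s,i,s']=i\mu+s-s'.$$
Thus the amounts that give drop $i$ from color $s$ form the interval
$$I(s,i)=\{(i-1)\mu+s+1,\ \dots,\ i\mu+s\}.$$

### 3.2 Lower Bound for $F$-Greedy Nim

Our main result is the following.

**Theorem 1.** *There is a finite set $F$, containing no $\mu+1$ consecutive integers, with the following property. In both normal and misère play, deciding whether a given position of $F$-Greedy Nim, with arbitrarily many heaps, is a P-position is*

- *EXPTIME-complete if heap sizes are written in binary, and*
- *PSPACE-complete if heap sizes are written in unary.*

The construction rests on one observation. Forbidding $I(s,i)$ prevents a heap of color $s$ from dropping by $i$ levels, while every other color can still do so. We use such intervals to create a few special shapes at the top of a position. A player who abandons these shapes loses, and play within them simulates a machine.

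Section 3.2.1 defines an auxiliary game on a tape. Sections 3.2.2 and 3.2.3 construct $F$ and describe the legal moves. Section 3.2.4 determines the outcomes outside the special shapes, and Section 3.2.5 proves the simulation. Section 3.2.6 gives a hard tape game, and Section 3.2.7 finishes the proof. Until that last step, we consider only normal play.

#### 3.2.1 Tape Games

**Definition 1.** A *tape game* is given by a finite alphabet $\Gamma$, a finite set $Q$ of states, a set of *reading rules* $(p,a,q)\in Q\times\Gamma\times Q$, and an acyclic set of *swapping rules* $(p,q)\in Q\times Q$.

A *tape* is a finite sequence of cells. Each cell is *blank*, is *spoiled*, or holds a letter, and the last cell is spoiled. A *configuration* consists of a state $p$ and a tape. One player is the *reader* and the other is the *writer*.

If the first cell does not hold a letter, the reader wins. If it holds the letter $a$, the reader chooses one of the following, and loses if no choice is available.

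1. A swapping rule $(p,q)$. The state becomes $q$ and the players exchange roles.
2. A reading rule $(p,a,q)$. The state becomes $q$ and the first cell is deleted. The writer then makes one *edit*: doing nothing, spoiling any cell, or writing any letter in a blank cell other than the new first cell. The players keep their roles.

Every play is finite.

Fix a tape game. By recording in the state the last letter read and the parity of the number of letters read, we may assume two further properties. First, each state $q$ has a letter $\lambda(q)$ such that all reading rules into $q$ read $\lambda(q)$. Second, no reading rule leads from a state to itself.

#### 3.2.2 The Forbidden Set

Let $R$ consist of the letters $a\in\Gamma$, the states $q\in Q$, a *probe* $\hat a$ for each letter $a$, and one more symbol $o$. Put $\mu=20\cdot2^{|R|}$, and identify the elements of $R$ with the colors
$$\mu/2+2^k\qquad(1\le k\le|R|).$$
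These colors are *marked*, and all others are *plain*. We use the same words for heaps.

Marked colors lie in $(0.5\mu,\,0.55\mu]$. Moreover, a non-zero difference of two marked colors determines both of them. Hence, among triples with marked $s$ and $s'$, an amount $[s,i,s']$ with $s\ne s'$ determines its triple.

Put
$$\kappa=3(|\Gamma|+|Q|+2),\qquad U=10\kappa,\qquad w=4|Q|U.$$
Assign to the colors $s\in\Gamma\cup Q\cup\{o\}$ distinct multiples $g(s)$ of $3$ with $\kappa<g(s)<2\kappa$. For probes, put $g(\hat a)=w-g(a)$. We call $g(s)$ the *gate* of $s$.

Assign to the states the distinct numbers $j(q)\in\{U,3U,\dots,(2|Q|-1)U\}$, in such a way that $j(p)>j(q)$ for every swapping rule $(p,q)$.

**Definition 2.** The *links* are the triples
$$(p,\ j(p),\ a)\quad(p\in Q,\ a\in\Gamma)\qquad\text{and}\qquad(\lambda(q),\ w-j(q),\ q)\quad(q\in Q).$$
The numbers *barred* for a marked color $s$ are $g(s)$ and, for every link $(s,m,v)$, the two numbers $m$ and $m+g(v)$. No number is barred for a plain color. If $m$ is barred for $s$, we call $I(s,m)$ a *barred interval*.

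**Fact 1.**

1. *Every barred number is a multiple of $3$, lies strictly between $\kappa$ and $w-\kappa$, and is barred for exactly one color. The least number barred for $s$ is $g(s)$.*
2. *Every barred number is an odd multiple of $U$, or is congruent modulo $U$ to the gate of a color other than a probe, or is the gate of a probe.*
3. *If $m$ is barred for some color, $v$ is marked, and $m+g(v)$ is barred for $s$, then $(s,m,v)$ is a link.*
4. *The intervals $I(t,i)$ and $I(s,m)$ can meet only if $|i-m|\le1$. Distinct barred intervals are more than $\mu$ apart.*

*Proof.* The middle entry of a link is an odd multiple of $U$ in $[U,w-U]$, and it determines the first entry. Gates of probes lie in $(w-2\kappa,w-\kappa)$, and all other gates lie in $(\kappa,2\kappa)$. This gives (1) and (2).

For (3), both $m$ and $g(v)$ exceed $\kappa$, and their sum is less than $w-\kappa$. So neither is the gate of a probe. If $m$ were not a multiple of $U$, the residue of $m+g(v)$ modulo $U$ would lie in $(2\kappa,4\kappa)$, contrary to (2). Thus $m$ is a multiple of $U$, and $m+g(v)=m'+g(v')$ for some link $(s,m',v')$. Comparing residues gives $v=v'$ and $m=m'$.

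Finally, (4) follows from (1) and the inclusion $I(s,m)\subset((m-1)\mu,(m+1)\mu)$. ∎

**Definition 3.** The set $F$ consists of the following amounts, where $p,q$ range over states and $a,b$ over letters.

- **(F1)** $1,\dots,\mu-1$.
- **(F2)** All elements of barred intervals, except the amounts $[p,\ j(p)+g(a),\ \hat a]$.
- **(F3)** $[s,\ g(s)-m,\ s']$, whenever $s,s'$ are marked, $m$ is barred for $s'$, and $m<g(s)$.
- **(F4)** $[p,\ j(p)-j(q),\ q]$, whenever $j(p)>j(q)$ and $(p,q)$ is not a swapping rule.
- **(F5)** $[p,\ w+j(p)-j(q),\ q]$, whenever no reading rule leads from $p$ to $q$.
- **(F6)** $[a,w,b]$.

We call the amounts in (F3)–(F6) *sporadic*. Each lies within $\mu/20$ of a positive multiple of $3\mu$. All of $\mu,\dots,2\mu-1$ are allowed, so $\mu$ is indeed the least allowed amount.

The endpoints of a barred interval, and the two integers adjacent to it, are at distance at least $0.4\mu$ from every multiple of $\mu$. These two adjacent integers are therefore allowed. It follows that $F$ contains no $\mu+1$ consecutive integers.

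#### 3.2.3 Legal Moves

We first check that the sporadic amounts do not accidentally forbid moves that we need.

**Fact 2.**

1. *If $m\ne g(s)$ is barred for $s$, then $[s,\ m-g(o),\ o]$ is allowed.*
2. *Every amount $[p,\ j(p)+g(a),\ \hat a]$ is allowed.*
3. *For $j(p)>j(q)$, the amount $[p,\ j(p)-j(q),\ q]$ is allowed if and only if $(p,q)$ is a swapping rule.*
4. *The amount $[p,\ w+j(p)-j(q),\ q]$ is allowed if and only if a reading rule leads from $p$ to $q$.*
5. *Every move with drop at least $2w$ is legal.*

*Proof.* The "only if" statements are (F4) and (F5). Statement (5) holds because $\max F<(2w-1)\mu$.

Each remaining amount has two distinct marked colors, so it is sporadic only if its own triple is listed in (F3)–(F6). A triple in (F3) from $s$ to $o$ has drop $g(s)-g(o)$, and a triple in (F3) beginning with a state has drop less than $\kappa$. So none of our triples is in (F3). By their colors and drops, none is in (F4)–(F6).

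The amount in (2) is explicitly excluded from (F2). The drop in (1) is congruent modulo $U$ to $-g(o)$ or to $g(v)-g(o)$, where $v$ is a letter or a state. The drops in (3) and (4) are even multiples of $U$. By Fact 1(2), these drops are barred for no color. They are multiples of $3$, so by Fact 1(4) the amounts lie in no barred interval. ∎

Next we show that, apart from its own barred drops, a heap can reach a plain color at every lower level.

**Lemma 2.** *Suppose that the largest heap has color $t$ and level at least $i\ge1$, and that $i$ is not barred for $t$.*

1. *There is a legal move with drop $i$ to a plain color.*
2. *If none of $i-1,i,i+1$ is barred for a color other than $t$, this plain color can be chosen smaller than every marked color.*

*Proof.* For $i=1$, remove $\mu+t$ stones to reach color $0$. Let $i\ge2$, so that all of $I(t,i)$ exceeds $\mu$.

By Fact 1(4), the two endpoints of $I(t,i)$ cannot lie in different barred intervals. They cannot lie in the same one either, since it would then equal $I(t,i)$. So some endpoint $d$ lies in no barred interval. Under the hypothesis of (2), $I(t,i)$ meets no barred interval, and we choose the upper endpoint. The upper endpoint leads to color $0$ and the lower one to color $\mu-1$. If $d$ is not sporadic, we are done.

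Otherwise, let $d'\in I(t,i)$ be at distance $\mu/4$ from $d$. Then $d$ is within $\mu/20$ of a multiple of $\mu$, and $d'$ is at distance between $0.2\mu$ and $0.3\mu$ from that multiple. Thus $d'$ is not sporadic, and the closed interval between $d$ and $d'$ contains no endpoint of a barred interval. Hence $d'$ is allowed. It leads to color $\mu/4$ if $d$ is the upper endpoint, and to color $3\mu/4-1$ otherwise. Both are plain. ∎

#### 3.2.4 Gate Positions and Link Positions

From now on, a heap stands for its color when it appears in a gate, a link, or the phrase "barred for".

A position is *low* if all its heaps have level at most $1$. In a low position, each heap of level $1$ is played exactly once. So it is a P-position if and only if the number of these heaps is even.

**Definition 4.** Let $S$ be a position that is not low. Let $H(S)=\ell(x_1)$, and let $\alpha(S)$ be the number of heaps of level $H(S)$. The *gap* of $S$ is $\gamma(S)=H(S)-h$, where $h$ is the highest occupied level with $2\le h<H(S)$, and $h=0$ if there is none.

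Adding a heap below level $H(S)$ never increases the gap. Adding one at level $H(S)-1$ or $H(S)-2$ makes the gap at most $3$, which is less than every gate.

**Definition 5.** The *target* $\tau(W)$ of a position $W$ is $H(W)$ if $W$ is not low. If $W$ is low, $\tau(W)\in\{0,1\}$ is the number of heaps of level $1$ modulo $2$.

The position $W$ is *open* if it is not low and one of the following holds:

- $\alpha(W)$ is even;
- $\alpha(W)=1$, its largest heap $v$ is marked, and $\gamma(W)\ge g(v)$.

Otherwise $W$ is *closed*.

**Definition 6.** Let $S$ be not low, with $\alpha(S)=1$. Write $S=W+u$, where $u$ is the largest heap. The *reach* of $S$ is $i=\ell(u)-\tau(W)$.

- $S$ is a *gate position* if $u$ is marked and $i=g(u)$.
- $S$ is a *link position* if $W$ is open, $\alpha(W)=1$, and $(u,i,v)$ is a link, where $v$ is the largest heap of $W$.

No position is of both kinds, because no gate is a multiple of $U$. The reach satisfies $1\le i\le\gamma(S)$. Hence, by Fact 1(1), $S$ is of neither kind if $u$ is plain or $\gamma(S)<g(u)$.

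**Lemma 3.** *Let $S$ be a position that is not low.*

1. *If $\alpha(S)$ is odd and at least $3$, then $S$ is an N-position.*
2. *If $\alpha(S)$ is even and at least $4$, then $S$ is a P-position. The same holds if $\alpha(S)=2$ and either $x_2$ is plain or $\gamma(S)<g(x_2)$.*
3. *A gate position $S=W+u$ is a P-position if and only if $W$ is closed.*
4. *If $\alpha(S)=1$ and $S$ is neither a gate position nor a link position, then $S$ is an N-position.*

*Proof.* We prove the four statements together, by induction on the number of stones.

For (1), remove $\mu$ stones. The follower has even $\alpha$ and gap at most $3$, so it is a P-position by (2).

For (2), if $\alpha(S)\ge4$, every follower is an N-position by (1). If $\alpha(S)=2$, every follower has $x_2$ alone on its top level and has gap at most $\gamma(S)$. So it is an N-position by (4).

For (3) and (4), write $S=W+u$ and let $i$ be the reach. We first make three observations about a follower $W+y$, using the induction hypothesis.

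**(A)** *If $W$ is closed and $y$ is plain of level $\tau(W)$, then $W+y$ is a P-position.*

For low $W$ this holds by parity. Otherwise it follows from (2): either $\alpha(W+y)$ is even and at least $4$, or each of the two top heaps is plain or has a gate larger than the gap.

**(B)** *If $W$ is closed, and either $\ell(y)<\tau(W)$ or $W+y$ is low with $\ell(y)\ne\tau(W)$, then $W+y$ is an N-position.*

For low $W$ this holds by parity, and otherwise by (1) or (4).

**(C)** *Let $W=J+v$ be open, with $\alpha(W)=1$ and largest heap $v$. Put $e=\ell(v)-g(v)\ge0$. There is a level in $\{e-1,e,e+1\}$ such that $W+y$ is a P-position for every plain $y$ of that level.*

By (3), it suffices to make $J+y$ closed with target $e$. Suppose that $e\ge2$. All heaps of $J$ have level at most $e$. If the number of those at level $e$ is even, possibly zero, choose level $e$. If it is odd, choose level $e-1$. In both cases $J+y$ is closed with target $e$. If $e\le1$, then $J$ is low, and one of the levels $0$ and $1$ gives $\tau(J+y)=e$.

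We now assume that $S$ is not a link position, and distinguish four cases.

**Case 1: $W$ is closed and $S$ is a gate position.**

We show that every follower $W+y$ is an N-position. By (F2), the level of $y$ is not $\tau(W)$. If (B) does not apply, then $W+y$ is not low, $y$ is alone on its top level, and its reach $m$ is less than $g(u)$. If $W+y$ were a gate position or a link position, $m$ would be barred for $y$, and (F3) would forbid the move. So (4) applies. Hence $S$ is a P-position.

**Case 2: $W$ is closed and $S$ is not a gate position.**

If $i$ is not barred for $u$, Lemma 2 and (A) give a winning move. Otherwise, Fact 2(1) allows us to move $u$ to color $o$ at level $\tau(W)+g(o)$. The result is a gate position, and it is a P-position by (3). Hence $S$ is an N-position.

**Case 3: $W$ is open and $\alpha(W)$ is even.**

One of $i+1$ and $i+2$ is not a multiple of $3$, so Lemma 2 gives a move with that drop. The follower has even $\alpha$ and gap at most $3$, and it is a P-position by (2). Hence $S$ is an N-position.

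**Case 4: $W$ is open and $\alpha(W)=1$.**

Let $v$ be the largest heap of $W$. Reaching the level given by (C) requires a drop $m+g(v)$ with $|m-i|\le1$. If this drop is not barred for $u$, Lemma 2 gives a winning move.

Suppose that it is barred for $u$. Then $m$ is the only multiple of $3$ among $i-1,i,i+1$. There are two possibilities.

- The number $m$ is barred for no color.
- The number $m$ is barred for some color. Then $(u,m,v)$ is a link by Fact 1(3), so $m$ is barred only for $u$. Also $m\ne i$, because $S$ is not a link position.

In both cases, $i$ is not barred for $u$, and none of $i-1,i,i+1$ is barred for another color. By Lemma 2(2), we can move $u$ to a plain heap $y<v$ on the level of $v$. The follower is a P-position by (2). Hence $S$ is an N-position.

The four cases prove (3) and (4). ∎

#### 3.2.5 Simulation of the Tape Game

For $k\ge1$, let *cell $k$* consist of the levels $(k-1)w+1,\dots,kw$. It is blank if it contains no heap. It holds the letter $a$ if it contains exactly one heap, and this heap has level $kw$ and color $a$. Otherwise it is spoiled.

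**Definition 7.** A position $S=W+u$ *represents* a configuration with state $p$ and a tape of $r$ cells if:

1. $u$ has color $p$ and level $rw+j(p)$;
2. all heaps of $W$ have level at most $rw$, and cells $r,r-1,\dots,1$ form the tape, in this order;
3. $W$ contains a plain heap of level $w$.

**Lemma 4.** *A position that represents a configuration is an N-position if and only if the reader wins that configuration.*

*Proof.* We use induction on the number of stones. The reach of $S$ is at least $j(p)>g(p)$, so $S$ is not a gate position. If the first cell holds a letter, then $S$ is a link position. Therefore, if $S$ is not a link position, the reader wins at once, and $S$ is an N-position by Lemma 3(4).

Now let $S$ be a link position. Then $r\ge2$ and $W=J+v$, where $v$ is alone at level $rw$ and its color is a letter $a$. Moreover, $\gamma(W)\ge g(a)$.

**Case 1: $\gamma(W)<w$.**

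The first cell is spoiled, so we must find a winning move. Put $e=rw-g(a)$.

- If $J$ has an even number of heaps at level $e$, move $u$ to the heap $y$ of level $e$ and color $\hat a$. This is legal by Fact 2(2). Either $\alpha(J+y)$ is odd and at least $3$, or $\alpha(J+y)=1$ and
$$\gamma(J+y)=\gamma(W)-g(a)<g(\hat a).$$
- If the number is odd, move $u$ to a heap $y$ of level $e-1$. This is possible by Lemma 2, since the drop is not a multiple of $3$.

In both cases $J+y$ is closed with target $e$. The follower is a P-position by Lemma 3(3).

**Case 2: $\gamma(W)\ge w$.**

The first cell holds $a$. By (F2), the heap $u$ cannot move to the level of $v$. Thus every follower $W+y$ has $\alpha=1$, and by Lemma 3(4) only gate positions and link positions can be winning choices.

Suppose that $\ell(y)>rw$. Since $W$ is open, the gate positions among these followers are N-positions. The link positions are those in which $y$ has a state $q$ as its color and has level $rw+j(q)$. By Fact 2(3), such a move is legal exactly when $(p,q)$ is a swapping rule. The follower represents state $q$ with the same tape, and the opponent is to move.

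Suppose that $\ell(y)<rw$. A gate position requires $\ell(y)=rw-g(a)$, and then (F2) forces $y$ to have color $\hat a$. In that case $\gamma(J+y)\ge g(\hat a)$, so $J+y$ is open and the follower is an N-position. A link position requires that $y$ have level $(r-1)w+j(q)$ and color $q$, for a state with $\lambda(q)=a$. By Fact 2(4), this move is legal exactly when $(p,a,q)$ is a reading rule. Call the resulting position $S_q=J+y+v$.

From $S_q$, the opponent moves $v$ to some heap $z$. By (F2), the level of $z$ is neither $\ell(y)$ nor $\ell(y)-g(q)$. Three possibilities remain.

- **$\ell(z)>\ell(y)$.** The position $J+y$ is open, since its gap is at least $j(q)>g(q)$. The reach of the follower is less than $w-j(q)$, so the follower is not a link position. It is an N-position by Lemma 3(3) or (4).
- **$(r-1)w<\ell(z)<\ell(y)$.** The reach is less than $j(q)$ and differs from $g(q)$. The follower is an N-position by Lemma 3(4).
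- **$\ell(z)\le(r-1)w$.** The follower represents state $q$ with a tape of $r-1$ cells, and the original reader is to move.

In the last possibility, the new heap changes nothing, spoils one cell, or writes a letter in one blank cell. It cannot write in cell $r-1$, by (F6). So its effect is an edit.

Conversely, every edit can be carried out. Writing in a lower cell requires a drop of at least $2w$, which is legal by Fact 2(5). Any cell can be spoiled with a plain heap by Lemma 2, because no positive multiple of $w$ is barred. Spoiling cell $1$ has the effect of doing nothing.

By the induction hypothesis, $S_q$ is a P-position exactly when the reader wins after the rule $(p,a,q)$ and every possible edit. Likewise, the follower given by a swapping rule is a P-position exactly when the new reader loses. Hence $S$ is an N-position if and only if the reader has a winning rule. ∎

#### 3.2.6 A Hard Tape Game

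A *queue game* has a finite alphabet $\Sigma$, finitely many states, each owned by Alice or Bob, and *instructions* $(\sigma,a,c,\sigma')$. In state $\sigma$ with word $a\omega$, such an instruction leads to state $\sigma'$ with word $\omega c$. The owner of the current state chooses an applicable instruction, and loses if there is none.

**Fact 3.** *There is a fixed queue game for which the following problem is EXPTIME-hard if $T$ is written in binary, and PSPACE-hard if $T$ is written in unary. Given an initial state, a word of length $n\ge4$, and a number $T$, decide whether Alice wins. It is promised that every play has at most $T$ steps, and that an appended letter always differs from the last letter of the current word.*

*Proof.* Apply [4] to an EXPTIME-complete language and to a PSPACE-complete language, add step counters, pad the inputs, and combine the two machines. This gives a fixed one-tape alternating machine that never leaves its input and whose computations all halt within $2^{O(n)}$ steps. Its acceptance problem is EXPTIME-hard. It is also PSPACE-hard on inputs for which all computations halt within a fixed polynomial bound. We let accepting states be universal states without transitions, and rejecting states be existential states without transitions.

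Write a machine configuration as a circular word with end markers, attaching the machine state to the scanned symbol. Keep three consecutive symbols in the state of the queue game and the rest in its word. Each instruction shifts this window by one place. When the scanned symbol is in the middle of the window, the instruction first applies a machine transition. Alice chooses it in existential states and Bob chooses it in universal states.

Alice wins exactly when the machine accepts, and one machine step takes $O(n)$ instructions. Finally, tag the initial letters with the bit $0$ and the appended letters alternately with $1$ and $0$. This ensures the last promise. ∎

We simulate this queue game by a tape game in which Bob normally reads and Alice normally writes. The difficulty is that Alice may edit any cell, so Bob needs a way to punish an incorrect edit. He can scan for a spoiled cell, or he can mark the end of the word and test the letter before the mark. His marking is itself an edit, so Alice may scan in reply.

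Let $\Gamma=\Sigma\cup\{\#\}$. Each state of the tape game has an owner, who is the reader in that state. A *jump* between states with different owners is a swapping rule. A jump between states with the same owner is a pair of swapping rules through a new state that has no other rule. In the table, $\iota=(\sigma,a,c,\sigma')$ ranges over the instructions.

| State | Owner | Rules |
|---|---|---|
| $\sigma$ | as in the queue game | Jump to $\mathrm{do}(\iota)$ for any instruction $\iota$ starting in $\sigma$. |
| $\mathrm{do}(\iota)$ | Bob | Read $a$ and enter $\mathrm{check}(c,\sigma')$. If Alice owns $\sigma$, also read any other letter and enter $\mathrm{win}$. |
| $\mathrm{check}(c,\sigma')$ | Bob | Jump to $\sigma'$, $\mathrm{scan}_B$ or $\mathrm{mark}(c)$. |
| $\mathrm{mark}(c)$ | Alice | Read any letter and enter $\mathrm{reply}(c)$. |
| $\mathrm{reply}(c)$ | Alice | Jump to $\mathrm{scan}_A$ or $\mathrm{test}(c,0)$. |
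| $\mathrm{scan}_A$ | Alice | Read any letter of $\Sigma$ and stay. |
| $\mathrm{scan}_B$ | Bob | Read any letter of $\Sigma$ and stay. |
| $\mathrm{test}(c,b)$, $b\in\{0,1\}$ | Bob | Read $c$ and enter $\mathrm{test}(c,1)$. Read any other letter of $\Sigma$ and enter $\mathrm{test}(c,0)$. If $b=0$, also read $\#$ and enter $\mathrm{win}$. |
| $\mathrm{win}$ | Bob | Read any letter and stay. |

The swapping rules are acyclic. Bob wins from the state $\mathrm{win}$, since he eventually reaches a cell without a letter.

**Lemma 5.** *Take an instance of Fact 3. Start the tape game in its initial state, with a tape consisting of its word, $T+3$ blank cells, and one spoiled cell. Then the tape game and the queue game have the same winner.*

*Proof.* Suppose that both games have reached state $\sigma$ and word $a\omega$, and that the word is followed on the tape only by blank cells and the final spoiled cell. A player who chooses an inapplicable instruction loses, by the rules of $\mathrm{do}(\iota)$.

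After an applicable instruction $(\sigma,a,c,\sigma')$, Bob reads $a$ and Alice makes an edit. Call this edit *correct* if it writes $c$ in the first blank cell. Note that $|\omega|\ge3$ and that $\omega$ does not end in $c$. At least three blank cells remain after a correct edit.

It suffices to prove that Alice loses after an incorrect edit, and that after a correct edit Bob loses unless he jumps to $\sigma'$. Indeed, the winner of the queue game can then follow the same strategy in the tape game.

**Case 1: The edit is incorrect.**

Let $C$ be the cell following $\omega$. If Alice spoiled $C$ or a cell of $\omega$, Bob wins at once or by jumping to $\mathrm{scan}_B$. There is no blank cell before the spoiled one, so Alice cannot place a $\#$ in his way.

Otherwise Bob jumps to $\mathrm{mark}(c)$. Alice must read one letter, and Bob edits as follows.

- If $C$ is blank, he writes $\#$ in it.
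- If $C$ holds $\#$, he does nothing.
- If $C$ holds a letter of $\Sigma$, this letter is not $c$. He writes $\#$ in the next cell, which is still blank.

The tape now begins with a non-empty word over $\Sigma$ that does not end in $c$, followed by $\#$. If Alice chooses $\mathrm{scan}_A$, Bob changes nothing, and she is left without a rule at $\#$. If she chooses $\mathrm{test}(c,0)$, she can affect the cells up to and including this $\#$ only by spoiling them. Bob either reaches a spoiled cell or reads $\#$ in state $\mathrm{test}(c,0)$. He wins in both cases.

**Case 2: The edit is correct.**

Now let $C$ be the cell following $\omega c$. If Bob jumps to $\mathrm{scan}_B$, Alice writes $\#$ in $C$ at her first edit and then changes nothing. Bob is left without a rule at $C$.

Suppose that he jumps to $\mathrm{mark}(c)$. Alice reads one letter, and Bob makes one edit. If he spoils $C$ or an earlier cell, Alice wins at once or by $\mathrm{scan}_A$, as in Case 1. Otherwise she jumps to $\mathrm{test}(c,0)$ and edits as follows.

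- If $C$ is blank, she writes $\#$ in it.
- If $C$ holds $\#$, she does nothing.
- If $C$ holds a letter of $\Sigma$, the next two cells are blank. She writes $c$ and $\#$ in them at her first two edits.

At least three letters precede $C$ when the test begins, so none of these edits concerns the first cell. She makes no other changes. The first $\#$ is then preceded by $c$. Bob reaches it in state $\mathrm{test}(c,1)$ and has no rule. ∎

#### 3.2.7 Proof of Theorem 1

Let $F$ be the set of Definition 3 for the fixed tape game of Section 3.2.6, after the normalization in Section 3.2.1. We have already seen that $F$ is finite and contains no $\mu+1$ consecutive integers.

**Hardness.** The initial configuration in Lemma 5 has $n+T+4$ cells. It is represented by a position with $n+2$ heaps: one for the state, one for each letter, and the plain heap $w\mu$. Every heap has size $O(n+T)$.

This position can be written in binary in time polynomial in $n+\log T$, and in unary in time polynomial in $n+T$. By Lemmas 4 and 5, it is an N-position exactly when the owner of the initial state wins the queue game. Prefixing a jump from a new state owned by Bob, we may take Bob to be the initial reader; we include these finitely many states before constructing $F$. The position is then a P-position exactly when Alice wins. Fact 3 gives both hardness results for normal play, and Lemma 1 transfers them to misère play.

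**Membership.** At most $\prod_i(x_i+1)$ positions are reachable from $S$. This is exponential in the length of the binary input, so backward induction runs in exponential time. Every play has at most $\sum_i x_i$ moves, so a depth-first search uses space polynomial in the length of the unary input. ∎

## 4 Tractable Cases

### 4.1 Short Runs of Forbidden Amounts

The barred intervals in our construction have $\mu$ elements. We show that forbidden runs of this length cannot be avoided. For this we recall the solution of Greedy Nim, which is the case $F=\emptyset$.

**Theorem 2 ([1], [8]).** *In normal play Greedy Nim, the P-positions are those in which $x_1=0$ or the number of largest heaps is even. In misère play, they are those in which either $x_1=1$ and this number is odd, or $x_1\ge2$ and this number is even.*

**Theorem 3.** *Suppose that $F$ contains no $\mu$ consecutive integers. Under either convention, $(x_1,\dots,x_n)$ has the same outcome in $F$-Greedy Nim as $(\ell(x_1),\dots,\ell(x_n))$ has in Greedy Nim. In particular, Theorem 2 determines its outcome in polynomial time.*

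*Proof.* Every move lowers the level of a heap on the top level. Conversely, each interval $I(s,i)$ consists of $\mu$ consecutive positive integers, so it contains an allowed amount. Hence a largest heap can be moved to every lower level. Taking levels therefore maps the followers in $F$-Greedy Nim onto the followers in Greedy Nim, and the claim follows by induction. ∎

### 4.2 A Fixed Number of Heaps

**Theorem 4.** *Fix a finite set $F$ and an integer $n$. Under either convention, the outcome of a position of $F$-Greedy Nim with at most $n$ heaps, written in binary, can be computed in polynomial time.*

*Proof.* Choose $K\ge1$ with $F\subseteq\{1,\dots,K\}$. Encode a position whose heaps are smaller than $c$ by the word $m_0m_1\cdots m_{c-1}$, where $m_x$ is the number of heaps of size $x$.

For a word $Z$ of length $c$ and $y<c$, regard $Z+y$ as a word of the same length. Let $\theta_0(Z)$ be the outcome of $Z$, and for $r\ge1$ define
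$$\theta_r(Z)=\Bigl(\bigl(\theta_{r-1}(Z+(c-d))\bigr)_{1\le d\le\min(K,c)},\ \ \{\theta_{r-1}(Z+y):0\le y<c-K\}\Bigr).$$
By induction, each $\theta_r$ takes finitely many values.

We claim that if a word $X$ contains $r$ heaps, the outcome of the concatenation $ZX$ depends only on $X$ and $\theta_r(Z)$. We use induction on $r$, and for fixed $r$ on the number of stones in $X$. The case $r=0$ is clear. Otherwise the largest heap has size $c+e$, where $e$ is determined by $X$. It has three kinds of moves.

- It stays inside $X$. The legal moves of this kind depend only on $X$.
- It moves to $c-d$ with $1\le d\le\min(K,c)$. This is legal exactly when $e+d\notin F$.
- It moves to some $y<c-K$. This is always legal.

By the induction hypothesis, $X$ and $\theta_r(Z)$ determine the set of outcomes of the followers. This proves the claim.

Consider the language over $\{0,\dots,n\}$ of words that encode P-positions with at most $n$ heaps. By the claim, two prefixes with the same number of heaps and the same values of $\theta_0,\dots,\theta_n$ have the same continuations in this language. Prefixes with more than $n$ heaps have none. So the language is regular, by the Myhill–Nerode theorem.

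The word encoding an input has at most $n$ non-zero letters, separated by runs of zeros whose lengths are known in binary. A fixed automaton can be evaluated on it in polynomial time by repeated squaring. ∎

## 5 Conclusion

### 5.1 Results

We constructed a finite set of forbidden amounts for which Greedy Nim is EXPTIME-complete in binary and PSPACE-complete in unary, in both normal and misère play. Thus the efficient solutions of [1], [8] and [13] have no extension to all greedy all-but subtraction games.

The example is sharp in two respects. Its forbidden runs have length at most the least allowed amount, and any set with strictly shorter runs reduces to Greedy Nim. It also uses unboundedly many heaps, and every fixed game is tractable on a fixed number of heaps.

### 5.2 Future work

Our set $F$ is large, and its least allowed amount is large as well. We do not know whether the game can be hard when removing one stone is allowed, or how few forbidden amounts suffice. Our results also leave open the problem, raised in [1] and [8], of efficiently computing the Grundy values of Greedy Nim itself.
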